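# Locating the Quantile Level at Which a Latent Group Splits in Panel Data Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonparametric panel quantile regression, individuals may share one curve at low quantile levels and form two latent groups at higher levels. This article determines how accurately the level of the split can be estimated from $n$ individuals and $T$ periods. We assume independent observations, positive Lipschitz conditional densities, curves of Hölder smoothness $d\ge2$, and groups of comparable size. The gap between the curves is assumed to open quadratically, which is the fastest that such densities allow. For $2\le n\le T^{1+1/d}$, the minimax rate is
$$(nT)^{-d/(3d+1)}+T^{-1/2}\{\log(e+n/n_0)\}^{-3/2},\qquad n_0=T^{(d+1)/(2d)}.$$
In this range, adding individuals helps polynomially until $n$ reaches $n_0$, and only logarithmically afterwards. The slowdown is caused by the individual effects.

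## 1 Introduction

Latent groups allow information to be pooled across the individuals of a heterogeneous panel. They have been studied for regression curves (Vogt and Linton, 2020) and for fixed effects in quantile regression (Gu and Volgushev, 2019). Zhang, Wang, Lian and Li (2021), hereafter ZWLL, group nonparametric quantile curves and let the partition depend on the quantile level. Their weather stations, for instance, form one group at level 0.1 and two at level 0.5. It is then natural to ask at which level the group splits, since this tells us which part of the distribution is heterogeneous.

Two difficulties arise. First, quantile curves vary continuously with the level, so the new groups are arbitrarily close just above the split. Theorem 2 of ZWLL needs a separation of larger order than $T^{-1/2}$. With Lipschitz densities the gap grows at most quadratically, so that theorem gives no guarantee within distance $T^{-1/4}$ above the split.

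Secondly, each individual effect is learned from only $T$ observations. The consequences for slope coefficients are studied by Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020), and Chiang and Wu (2026) derive and correct a bias of order $1/T$. For the split level, the individual effects act differently: they blur the quantile axis on the scale $T^{-1/2}$.

We know of no earlier minimax bound for the split level. Two neighboring problems are closest. The point where a single regression function leaves a baseline linearly has a cube-root rate (Raimondo, 1998; Mallik, Banerjee and Sen, 2013). Support boundaries observed through Gaussian noise have logarithmic rates (Goldenshluger and Tsybakov, 2004; Brunel, Klusowski and Yang, 2021). In our problem the departure is an unknown curve, and the blur is generated by nuisance parameters.

This article makes three contributions, under the assumptions of Section 3. It proves a lower bound for every estimator of the split level when $n\le T^{1+1/d}$. It constructs an estimator that attains this bound, including its logarithmic factor, with unknown memberships and individual effects. It also shows that the logarithmic part of the bound can be beaten when the individual effects are known. Section 2 describes the estimator, Section 3 states the results, Section 4 discusses their limits, and Section 5 contains the proofs.

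## 2 Model Settings and Methodology

### 2.1 Quantile regression models with a splitting group

We observe $(x_{it},y_{it})$ for $1\le i\le n$ and $1\le t\le T$, with $x_{it}\in[0,1]$. Let $Q_i(\tau,x)$ be the $\tau$-quantile of $y_{it}$ given $x_{it}=x$. For an unknown partition $\{G_1,G_2\}$ of the individuals and all $\tau\in\mathcal T=[1/8,7/8]$, suppose that
$$Q_i(\tau,x)=\mu_i(\tau)+m_{(k)}(\tau,x)\quad(i\in G_k),\qquad \int_0^1m_{(k)}(\tau,x)\,dx=0.\tag{1}$$
Put $D=m_{(1)}-m_{(2)}$, and let $\|\cdot\|$ be the norm of $L^2[0,1]$. The *split level* $\tau^*$ is such that $D(\tau,\cdot)$ vanishes for $\tau\le\tau^*$ and not for $\tau>\tau^*$. There is thus one group up to $\tau^*$, and there are two above it.

### 2.2 A test at a trial level

Fix a trial level $\tau\in[1/5,4/5]$ and a resolution $h>0$. We construct a statistic that approximates $\|D(\tau+h,\cdot)\|^2$ when $\tau\le\tau^*$. It uses the constants $d$ and $L$ of Section 3. Set
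$$\eta=\frac1{30d},\quad h_0=(nT)^{-d/(3d+1)}+T^{-1/2},\quad J=\lceil T^{2\eta}/h_0\rceil,\quad M=\Big\lfloor\frac{T}{16LJ}\Big\rfloor .$$
Divide the periods into four folds of size $\lfloor T/4\rfloor$, and $[0,1]$ into $J$ equal cells. In each of folds 2–4, keep the first $M$ observations of individual $i$ in cell $j$. The output is arbitrary if any step lacks observations. Vectors indexed by $j$ are identified with step functions.

**Pilot estimates.** Write $q_{ij}=Q_i(\tau,j/J)$ and $s_{ij}=\partial_\tau Q_i(\tau,j/J)$. Using fold 1 of individual $i$, let $\tilde q_{ij}$ be the sample $\tau$-quantile of the responses with $|x_{it}-j/J|\le T^{-1/3}$. Form a density histogram with bin width $T^{-1/4}$ from the responses with $|x_{it}-j/J|\le T^{-1/4}$. Let $\tilde s_{ij}$ be its reciprocal at $\tilde q_{ij}$, truncated to $[1/L,L]$.

To estimate the groups, compute the functions $\tilde q_{i\cdot}$ at level $4/5$ and center them. Put $i$ in $\hat G_1$ if its function is within $L^2$ distance $1/(800L)$ of that of individual 1, and in $\hat G_2$ otherwise.

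**Pooling.** Let $\hat F_{ij}$ be the empirical distribution function of the responses kept in fold 2. Define
$$q^+_{ij}=\tilde q_{ij}+\tilde s_{ij}\{\tau-\hat F_{ij}(\tilde q_{ij})\},\qquad \hat q_{ij}=\bar q^+_{i\cdot}+\bar q^+_{\cdot j}-\bar q^+_{\cdot\cdot},$$
where a dot denotes averaging over cells, or over the estimated group of $i$. The main error in $\hat q_{ij}$ is a nearly Gaussian shift common to all $j$, with variance close to
$$v_i^2=\frac{\tau(1-\tau)}{J^2M}\sum_j\tilde s_{ij}^2 .$$

**A one-sided kernel.** If $\tau\le\tau^*$, Taylor's formula gives
$$D(\tau+h,x)=\int_0^h(h-u)\,\partial_\tau^2D(\tau+u,x)\,du,\tag{2}$$
and $\partial_\tau^2D(\tau+u,x)=0$ for $u<0$. A kernel therefore has to approximate $(h-u)_+$ only on the positive half-line.

Let $\delta=1/(512L^2)$. Fix a real even Schwartz function $V$ with compactly supported Fourier transform such that
$$\int_0^\infty|V(\sqrt u)-(1-u)_+|\,du\le\delta .$$
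It exists because such functions are dense among the even functions in $L^1(|z|dz)$. Since $V$ is even and entire, $V(\sqrt z)$ is entire. Put $b=32L^3(h+T^{-1/2})$ and
$$W(z)=hV(\sqrt{z/h})\,e^{-z^2/(2b^2)},\qquad P_{ij}(u)=\mathbb E_Z\,W'(u+\mathrm i\,v_iZ/\tilde s_{ij}),$$
where $Z$ is standard normal and $\mathrm i^2=-1$. Imaginary noise cancels real Gaussian noise, a device from the measurement error literature (Stefanski, 1989).

**The statistic.** Give each response $y$ kept in fold 3 the score $\tilde s_{ij}P_{ij}\{(y-\hat q_{ij})/\tilde s_{ij}\}$. Let $Y_j$ be the mean score of $\hat G_1$ in cell $j$ minus that of $\hat G_2$. Compute $Y'$ in the same way from fold 4.

Let $\Pi$ be the orthogonal projection onto the piecewise polynomials of degree less than $d$ and integral zero, on $H=\lceil(128L^2/h^2)^{1/d}\rceil$ equal intervals. With $\kappa=h^2/(4L)$, the test at $(\tau,h)$ rejects if
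$$\hat S=\langle\Pi Y,\Pi Y'\rangle>\kappa^2/4 .$$

### 2.3 Searching over levels

Given a final resolution $h_{\min}$, start at $\tau=1/5$ with the largest $h=2^lh_{\min}$, $l\in\mathbb N$, that does not exceed $T^{-1/7}$. Increase $\tau$ in steps of $h/2$ until the test rejects. Then halve $h$ and repeat, starting with a test at the current $\tau$. The estimator $\hat\tau$ is the level of the rejection at resolution $h_{\min}$. If $\tau$ ever exceeds $3/4$, set $\hat\tau=3/4$.

## 3 Asymptotic Theory

Fix $d\ge2$ and $L\ge3$. Let $\mathcal P$ be the class of laws that satisfy (1) and the following conditions.

- **(C1)** The pairs $(x_{it},y_{it})$ are independent, and identically distributed over $t$ for each $i$. The density of $x_{it}$ is at least $1/L$ on $[0,1]$.
- **(C2)** On $\mathcal T\times[0,1]$, $\partial_\tau Q_i$ takes values in $[1/L,L]$ and is $L$-Lipschitz in $\tau$.
- **(C3)** For $\tau\in\mathcal T$, each $m_{(k)}(\tau,\cdot)$ has Hölder norm of order $d$ at most $L$.
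- **(C4)** Both $G_1$ and $G_2$ have at least $n/L$ members.
- **(C5)** The split level lies in $[1/4,3/4]$, and $\|D(\tau,\cdot)\|\ge(\tau-\tau^*)_+^2/L$ on $\mathcal T$.

Conditions (C2)–(C4) are uniform versions of (A3)–(A5) of ZWLL. In particular, (C2) says that the conditional densities are bounded, positive and Lipschitz over the relevant range. Condition (C1) replaces their mixing assumption by independence, and allows unknown design densities that differ across individuals.

Condition (C2) implies $|\partial_\tau^2D|\le4L$, and hence $\|D(\tau,\cdot)\|\le2L(\tau-\tau^*)_+^2$. Thus (C5) asks that the gap have the largest possible order. Define
$$n_0=T^{(d+1)/(2d)},\qquad r=r(n,T)=(nT)^{-d/(3d+1)}+\frac{T^{-1/2}}{\{\log(e+n/n_0)\}^{3/2}} .$$

**Theorem 1 (Lower bound).** *There are $c,L_0>0$, depending only on $d$, such that for $L\ge L_0$ and $2\le n\le T^{1+1/d}$,*
$$\inf_{\tilde\tau}\sup_{\mathbb P\in\mathcal P}\mathbb P(|\tilde\tau-\tau^*|\ge cr)\ge1/4 .$$
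*The infimum is over all estimators, including those that know $G_1$ and $G_2$.*

**Theorem 2 (Upper bound).** *For every $\epsilon>0$ there are $A$ and $T_0$, depending on $(\epsilon,d,L)$, such that the following hold for $T\ge T_0$, $2\le n\le T^2$ and every law in $\mathcal P$.*

*(i) Take $h_{\min}=Ar$. With probability at least $1-\epsilon$, we have $\{\hat G_1,\hat G_2\}=\{G_1,G_2\}$ and $\hat\tau\le\tau^*<\hat\tau+h_{\min}$.*

*(ii) If the functions $\mu_i$ are known, a modified estimator has the same property with $h_{\min}=A\{(nT)^{-d/(3d+1)}+T^{-1/2-1/(60d)}\}$.*

For $L\ge L_0$, the minimax rate therefore has two regimes.

| Number of individuals | Minimax rate |
|---|---|
| $2\le n\le n_0$ | $(nT)^{-d/(3d+1)}$ |
| $n_0\le n\le n_0^2=T^{1+1/d}$ | $T^{-1/2}\{\log(e+n/n_0)\}^{-3/2}$ |

The growth conditions of ZWLL imply $n=o(T^{1/2})$, which lies in the first regime. For $d=2$, the rate is $(nT)^{-2/7}$ up to $n=T^{3/4}$. Raising $n$ from there to $T^{3/2}$ gains only a factor $(\log T)^{3/2}$. By part (ii), the gain would be at least a power of $T$ if the individual effects were known. They thus affect the rate even when $n/T\to0$.

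**Remark 1.** Report one group up to $\hat\tau$ and $\{\hat G_1,\hat G_2\}$ above it. On the event in Theorem 2(i), this is correct simultaneously at all levels in $\mathcal T$ outside an interval of length $Ar$. At distance of order $r$ above the split, the curves differ by $O(r^2)$, which is $o\{(nT)^{-1/2}\}$ when $n\le T$. Such small differences can be resolved because the test uses the structure at neighboring levels, which the single-level theorem of ZWLL does not assume.

## 4 Conclusions and Discussions

Under (C1)–(C5), the minimax rate for the split level is now determined for all $n\le T^{1+1/d}$. The estimator serves to establish the rate: it uses $d$ and $L$, and its constants are not tuned for practice.

Three cases remain open. First, the lower bound carries over to larger classes that allow serial dependence, but the upper bound is proved only under independence. Second, for $n\gg T^{1+1/d}$, the second-order term in our lower bound is no longer small. Pairs of observations then become informative despite the random shifts, as in multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020). Finally, Experiment 4 of ZWLL has gaps that open linearly, with densities that jump at the median. This is excluded by (C2).

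## 5 Technical proofs

### 5.1 Proofs of Theorem 1 and an auxiliary lemma

Here $c$ and $C$ depend only on $d$, and $\Phi$ and $\phi$ are the standard normal distribution function and density. Let $h=c_1r$, where $c_1$ is a small constant chosen last, and let $\sigma^2=1/(2T)$.

Lemma 1 below provides a function $g$ that starts quadratically at zero and is almost erased by Gaussian smoothing. Put
$$B(z)=h^2g(z/h),\qquad \ell(z)=B'(z)-zB(z).$$
By that lemma, $|\ell|\le Ch\le1/2$. We combine this perturbation with the random-sign method of Ingster and Suslina (2003).

**Proof of Theorem 1.**

*Step 1. The hypotheses.* Fix a smooth $\psi\ne0$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1$. In this subsection let $H=\lceil h^{-2/d}\rceil$. For $\omega\in\{-1,1\}^H$ and $|a|\le1$, define
$$\xi_\omega(x)=\sum_{j=1}^H\omega_j\psi(2Hx-j+1),\qquad F_a(z)=\Phi(z)+aB(z)\phi(z).$$
Then $\xi_\omega$ is supported in $[0,1/2]$, and $F_a$ is a distribution function with density $\phi(1+a\ell)$.

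Take uniform covariates and a fixed partition with $|G_1|=\lfloor n/2\rfloor$. Let $\tau_0=1/2+c_2h$, with $c_2$ a small absolute constant. Under every hypothesis, members of $G_2$ have the quantile function
$$\Phi^{-1}(\tau)+(\tau-\tau_0)_+^2\,\psi(2x-1),$$
which is increasing in $\tau$. Members of $G_1$ have $y_{it}=\alpha_i+e_{it}$ for constants $\alpha_i$. Given $x_{it}=x$, the law of $e_{it}$ is $\Phi$ under the null and $F_{\xi_\omega(x)}$ under alternative $\omega$.

*Step 2. Membership in $\mathcal P$.* For large $L_0$, the null belongs to $\mathcal P$ and has $\tau^*=\tau_0$. The alternatives satisfy (C2), because on bounded sets their densities are uniformly Lipschitz and bounded away from zero and infinity.

For (C3), put $z_0=\Phi^{-1}(\tau)$. If $\tau\le1/2$, then $F_a^{-1}(\tau)=z_0$. If $\tau>1/2$, then $F_a^{-1}(\tau)=z_0+h^2\zeta(a)$ is positive, and $\zeta$ solves
$$h^{-2}\{\Phi(z_0+h^2\zeta)-\Phi(z_0)\}+a\,g(z_0/h+h\zeta)\,\phi(z_0+h^2\zeta)=0 .$$
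By Lemma 1(i), the partial derivatives of the left side in $(a,\zeta)$ of each fixed order are bounded. Its $\zeta$-derivative is the density of $F_a$, which is bounded below. Implicit differentiation shows that $\zeta$ has bounded derivatives of each fixed order, and $\zeta(0)=0$. Hence $h^2\zeta(\xi_\omega(\cdot))$ has Hölder norm at most $Ch^2H^d\le C$.

For (C5), note that $m_{(1)}(\tau,\cdot)$ is constant on $[1/2,1]$, and so is orthogonal to $m_{(2)}(\tau,\cdot)$. If $\tau\ge1/2+2c_2h$, then $\|m_{(2)}(\tau,\cdot)\|\ge c(\tau-1/2)^2$. If $1/2<\tau<1/2+2c_2h$, then $B(z_0)\ge z_0^2/4$ by Lemma 1(i). Since the density of $F_a$ is at most one,
$$|F_a^{-1}(\tau)-z_0|\ge|F_a(z_0)-\tau|\ge c|a|(\tau-1/2)^2 .$$
Centering a function that vanishes on half of $[0,1]$ removes at most half of its squared norm. Thus $\|m_{(1)}(\tau,\cdot)\|\ge c(\tau-1/2)^2$. Every alternative therefore belongs to $\mathcal P$ and has $\tau^*=1/2$.

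*Step 3. The likelihood ratio.* Draw the $\alpha_i$ independently from $N(0,1/T)$ under all hypotheses. For one member of $G_1$, with data $(\mathbf x,\mathbf y)$, the likelihood ratio of alternative $\omega$ to the null is
$$\Lambda_\omega=\mathbb E_0\Big[\prod_t\{1+\xi_\omega(x_t)\ell(e_t)\}\,\Big|\,\mathbf x,\mathbf y\Big].$$
Under the null, $\mathbf x$ is independent of $(\alpha_i,\mathbf y)$. Expanding the product and using $\int\xi_\omega=0$ gives
$$\mathbb E_0\Lambda_\omega\Lambda_{\omega'}=\Psi(R):=\sum_{j=0}^T\binom Tj\beta_jR^j,$$
where
$$R=\int\xi_\omega\xi_{\omega'},\qquad \beta_j=\mathbb E_0\Big(\mathbb E_0\Big[\prod_{t\le j}\ell(e_t)\,\Big|\,\mathbf y\Big]\Big)^2 .$$
Jensen's inequality and Lemma 1(iii) give $0\le\beta_j\le\beta^j$, with $\beta=\int\ell^2\phi\le Ch^3$.

The coefficient $\beta_1$ can be much smaller than $\beta$. Given $\mathbf y$, the error $e_1$ is $N(\bar e,\sigma^2)$, where $\bar e\sim N(0,1-\sigma^2)$. Let $B_\sigma$ be the convolution of $B$ with $N(0,\sigma^2)$. Gaussian integration by parts gives
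$$\mathbb E_0[\ell(e_1)\mid\mathbf y]=(1-\sigma^2)B_\sigma'(\bar e)-\bar eB_\sigma(\bar e).$$
The density of $\bar e$ is at most $C/(1+z^2)$. By Plancherel's theorem and Lemma 1(iii),
$$\beta_1\le C\int\{(B_\sigma')^2+B_\sigma^2\}\le Ch^3\exp\{-c(\sigma/h)^{2/3}\}.\tag{3}$$

*Step 4. The divergence.* Now draw $\omega$ uniformly. The $\chi^2$ divergence between the two resulting mixtures satisfies $1+\chi^2=\mathbb E\,\Psi(R)^{|G_1|}$, with $\omega,\omega'$ independent. The variable $R$ is a mean of $H$ independent signs times a constant at most one. Its moments are therefore nonnegative, and
$$\mathbb Ee^{sR}\le e^{s^2/(2H)}\quad(s\in\mathbb R),\qquad \mathbb Ee^{sR^2}\le(1-2s/H)^{-1/2}\quad(0\le s<H/2).$$

Suppose that $n\le n_0$, so that $h\le2c_1(nT)^{-d/(3d+1)}$. Comparing coefficients of powers of $R$,
$$1+\chi^2\le\mathbb Ee^{nT\beta R}\le\exp\{C(nT)^2h^{6+2/d}\}\le\exp(Cc_1^6).$$

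Suppose instead that $n_0<n\le n_0^2$. Then $h\le Cc_1T^{-1/2}\{\log(e+n/n_0)\}^{-3/2}$ and $T\beta\le1$. Consequently $0\le\Psi(R)\le1+T\beta_1R+(T\beta R)^2$. By the Cauchy–Schwarz inequality,
$$1+\chi^2\le\exp\{(nT\beta_1)^2/H\}\,(1-4nT^2\beta^2/H)^{-1/4},$$
provided that the last bracket is positive. Since $T^{3+1/d}=T^2n_0^2$, (3) yields
$$\frac{nT^2\beta^2}H\le Cc_1^6\frac n{n_0^2},\qquad \frac{(nT\beta_1)^2}H\le Cc_1^6\Big(\frac n{n_0}\Big)^2\Big(e+\frac n{n_0}\Big)^{-c\,c_1^{-2/3}} .$$
Both quantities are small when $c_1$ is small.

In either case we can arrange $\chi^2\le1$, so the total variation distance is at most $1/2$. Every test between the mixtures then errs with probability at least $1/4$ under one of them. Their split levels differ by $c_1c_2r$, which proves the theorem. ∎

**Lemma 1.** *For $0<h,\sigma\le1$ there is a real function $g\in C^1(\mathbb R)$, zero on $(-\infty,0]$ and smooth on $(0,\infty)$, with the following properties. The constants do not depend on $h$ or $\sigma$.*

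*(i) $|g^{(l)}|\le C2^l$ on $(0,\infty)$ for all $l\ge0$, and $g(u)\ge u^2/4$ on $[0,c]$.*

*(ii) $|ug(u)|\le Ch^{-2}$.*

*(iii) Its Fourier transform satisfies $\int(1+\nu^2)|\hat g(\nu)|^2d\nu\le C$ and*
$$\int(1+\nu^2)|\hat g(\nu)|^2e^{-\sigma^2\nu^2/h^2}d\nu\le C\exp\{-c(\sigma/h)^{2/3}\}.$$

**Proof.** Let $p=\lceil(\sigma/h)^{2/3}\rceil$, and let $g$ have Laplace transform
$$\mathcal L(z)=\Big(\frac z{z+1/p}\Big)^p\frac1{(1+z)^3}.$$
For $u>0$ we have $g(u)=(2\pi\mathrm i)^{-1}\oint e^{zu}\mathcal L(z)\,dz$, taken around the half-disc $\{|z|\le2,\ \operatorname{Re}z\le0\}$. On this contour $|e^{zu}|\le1$. Moreover, $|\mathcal L|\le1$ on the straight side and $|\mathcal L|\le(1-1/(2p))^{-p}\le2$ on the arc. This gives the derivative bounds.

Since $\mathcal L(z)\sim z^{-3}$ at infinity, $g(0)=g'(0)=0$ and $g''(0+)=1$. Taylor's formula completes (i). On the contour $|\mathcal L'|\le Cp^2\le Ch^{-2}$, so integration by parts gives (ii).

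Finally, $|\hat g(\nu)|^2=|\mathcal L(\mathrm i\nu)|^2\le(1+\nu^2)^{-3}$, with an additional factor $2^{-p}$ when $|\nu|\le1/p$. The second integral in (iii) is thus at most $C\max\{2^{-p},e^{-\sigma^2/(hp)^2}\}$. The choice of $p$ gives the claim. ∎

### 5.2 Proofs of Theorem 2 and auxiliary lemmas

Constants now depend on $(d,L)$. We take $T$ large and $n\le T^2$, and note that $T^{-1/2}\le h_0\le2T^{-2/7}$.

For $\tau\le\tau^*$, say that the test at $(\tau,h)$ *errs* if it rejects although $\tau+h\le\tau^*$, or accepts although $\tau^*\le\tau+h/2$. Lemma 4 below bounds the probability of this event.

**Proof of Theorem 2.** The groups are recovered by Lemma 2. Suppose that a stage with resolution $h$ starts at or below $\tau^*$, and that none of its tests errs. The last grid point not exceeding $\tau^*$ triggers a rejection if it is reached. The stage therefore ends in $(\tau^*-h,\tau^*]$.

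By induction, it suffices to exclude errors at a deterministic set of points. These are $O(T^{1/7})$ grid points at the first resolution, and the at most four grid points in $(\tau^*-2h,\tau^*]$ at each later resolution $h$.

(i) For $h\ge Ar$ we have $(Th^2)^{-1/3}\le A^{-2/3}\log(e+n/n_0)$. For large $A$, the factor in Lemma 4 thus satisfies
$$\Gamma_0(h)\le C_0(e+n/n_0)^{\eta/4}\le T^\eta .$$
Moreover,
$$nTr^{3+1/d}\ge\max\Big\{1,\frac{n/n_0}{\log^6(e+n/n_0)}\Big\}\ge c(e+n/n_0)^{1/2}.$$
A test at resolution $2^lAr$ therefore errs with probability at most $C(2^lA)^{-3}+CT^{-2}$. At the first resolution, $h\asymp T^{-1/7}$ and the bound in Lemma 4 is $O(T^{-1/2})$. There are $O(\log T)$ stages, so the total error probability is at most $CA^{-3}+o(1)$.

(ii) Use the last assertion of Lemma 4. The stated $h_{\min}$ satisfies $h_{\min}\ge h_0T^{-\eta/2}$ and $nTh_{\min}^{3+1/d}\ge A^3$, so the same summation applies. ∎

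**Lemma 2.** *Let $\tau\in[1/5,4/5]$. There is $c_0>0$ such that, for $|y-Q_i(\tau,x)|\le c_0$ and $w=|x-x'|\le c_0$, the conditional density $f_i(y|x')$ lies in $[1/L,L]$ and is $C$-Lipschitz in $y$, and*
$$|F_i(y|x)-F_i(y|x')|\le Cw,\qquad |f_i(y|x)-f_i(y|x')|\le Cw\log(e/w).\tag{4}$$
*With probability at least $1-T^{-2}$, all cells contain enough observations, the groups are recovered, and for all $i,j$,*
$$|\tilde q_{ij}-q_{ij}|\le T^{-1/3}\log T,\qquad|\tilde s_{ij}-s_{ij}|\le T^{-1/4}\log^2T .\tag{5}$$

**Proof.** We have $f_i(y|x)=1/\partial_\tau Q_i(F_i(y|x),x)$. With (C2) and (C3), this gives all the regularity claims except the second bound in (4).

For that bound, consider the second difference of $Q_i$ in $x$ with step $w$. It is $O(w^2)$ by (C3), and its $\tau$-derivative is $4L$-Lipschitz in $\tau$. Comparing this derivative with a difference quotient of step $w/2$ shows that it is $O(w)$.

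Marchaud's inequality (DeVore and Lorentz, 1993, Chapter 2) relates the first two moduli of smoothness of a bounded continuous function $f$ on $[0,1]$ by
$$\omega_1(w)\le Cw\Big\{\|f\|_\infty+\int_w^1\omega_2(u)u^{-2}du\Big\}.$$
It applies to $\partial_\tau Q_i(\tau,\cdot)$, which is a uniform limit of continuous difference quotients. This function therefore has modulus of continuity $Cw\log(e/w)$, which proves (4).

All cell and window counts have expectation at least $T^{1/3}$. They exceed half their expectations except with exponentially small probability. Condition on the covariates.

The window for $\tilde q_{ij}$ contains at least $cT^{2/3}$ responses. At $q_{ij}\pm T^{-1/3}\log T$, their distribution functions differ from $\tau$ by at least $cT^{-1/3}\log T$, in the corresponding direction. Hoeffding's inequality gives the first bound in (5), with failure probability $Ce^{-c\log^2T}$.

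The histogram bin containing $\tilde q_{ij}$ is then one of two fixed bins. It has probability of order $T^{-1/4}$, and the window contains at least $cT^{3/4}$ responses. By (4) and Bernstein's inequality, the histogram error is $O(T^{-1/4}\log T)$, with the same failure probability. A union bound over $i,j$ proves (5).

At level $4/5$, the centered pilots are thus uniformly within $o(1)$ of their group curves. Since $\|D(4/5,\cdot)\|\ge1/(400L)$, the groups are recovered. ∎

From now on, $\Gamma$ denotes a bound of the form $C\exp\{C(b/h)^{2/3}\}$, with constants that may change between occurrences. In particular, $h\le b\le\Gamma h$.

**Lemma 3.** *The kernels have the following properties.*

*(i) $\int_0^\infty|W(u)-(h-u)_+|\,du\le2\delta h^2$.*

*(ii) For real $u$ and $l=0,1,2$, $|W^{(l)}(u)|\le\Gamma hb^{-l}e^{-u^2/(4b^2)}$. The functions $P_{ij}$ and $P_{ij}'$ are real and obey the bounds for $l=1$ and $l=2$, respectively.*

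*(iii) $\mathbb E_ZP_{ij}(u-v_iZ/\tilde s_{ij})=W'(u)$.*

**Proof.** The integral in (i) is at most $\delta h^2+h^4/(4b^2)\le2\delta h^2$.

Since $|V(z)|\le Ce^{C|z|}$, the growth of $W$ is controlled by Young's inequality in the form
$$C\sqrt{|z|/h}\le\frac{|z|^2}{8b^2}+C'(b/h)^{2/3}.$$
It gives $|W(u+\mathrm iy)|\le\Gamma h\exp\{(-3u^2+5y^2)/(8b^2)\}$. Cauchy's estimate on circles of radius $b$ then yields
$$|W^{(l)}(u+\mathrm iy)|\le\Gamma hb^{-l}\exp\{-u^2/(4b^2)+y^2/b^2\}.$$
Because $JM\ge T/(32L)$, we have $v_i/\tilde s_{ij}\le3L^{5/2}T^{-1/2}\le b/2$. The bounds in (ii) follow from $\mathbb Ee^{Z^2/4}<\infty$, and conjugate symmetry makes $P_{ij}$ real.

The left side of (iii) is the average of the entire function $W'$ over a rotation-invariant complex Gaussian law centered at $u$. The mean value property proves (iii). ∎

**Lemma 4.** *There is $C_0$ such that the following holds with $\Gamma_0(h)=C_0\exp\{C_0(Th^2)^{-1/3}\}$. If $1/5\le\tau\le\tau^*$, $r\le h\le T^{-1/7}$ and $\Gamma_0(h)\le T^\eta$, then the test errs with probability at most*
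$$\frac{\Gamma_0(h)}{nTh^{3+1/d}}+CT^{-2}.$$
*If the $\mu_i$ are known, a modified test satisfies this bound with $C_0$ in place of $\Gamma_0(h)$, for all $h_0T^{-\eta/2}\le h\le T^{-1/7}$.*

**Proof.** Condition on fold 1 and on the cell labels in folds 2–4. Work on the event of Lemma 2, and label the groups so that $\hat G_k=G_k$. The kept responses are independent. In cell $(i,j)$ their law $F_{ij}$ is a mixture of the laws $F_i(\cdot|x)$ over that cell, and we write $f_{ij}$ for its density near $q_{ij}$.

*Step 1. The pooled location.* Let $\varepsilon_{ij}=\tilde s_{ij}(F_{ij}-\hat F_{ij})(\tilde q_{ij})$ and $\varepsilon_i=J^{-1}\sum_j\varepsilon_{ij}$. By (4), (5) and Taylor's formula,
$$q^+_{ij}=q_{ij}+\varepsilon_{ij}+O(T^{-7/12}\log^3T+J^{-1}).$$
By Hoeffding's inequality, the averages of $\varepsilon_{ij}$ over each group are $O\{(J\log T/(nT))^{1/2}\}$ for all $j$, outside an event of probability $T^{-2}$. Since $nT\ge h_0^{-3-1/d}$, this bound is $O(h_0T^{\eta-1/(7d)}\sqrt{\log T})$.

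Within a group, $q_{ij}$ is additive in $i$ and $j$. Hence, with probability at least $1-CT^{-2}$,
$$\max_{i,j}|\hat q_{ij}-q_{ij}-\varepsilon_i|\le h_0T^{-\eta},\qquad\max_i|\varepsilon_i|\le c_0/8 .\tag{6}$$

The $\varepsilon_i$ are independent. Each averages $JM\asymp T$ independent bounded centered terms, and has variance $v_i^2\{1+O(T^{-1/4})\}\asymp1/T$. For independent centered $X_l$, the Wasserstein distance $d_1$ between $\sum X_l$ and the centered normal law of equal variance is at most $C\sum\mathbb E|X_l|^3/\sum\mathbb EX_l^2$ (Chen, Goldstein and Shao, 2011, Chapter 4). Therefore
$$d_1(\varepsilon_i,v_iZ)\le CT^{-3/4}\le h_0T^{-\eta}.\tag{7}$$

*Step 2. Removing the blur.* When $\hat q_{ij}=q_{ij}+a$, the expected score is
$$A_{ij}(a)=\int\tilde s_{ij}P_{ij}\{(y-q_{ij}-a)/\tilde s_{ij}\}\,dF_{ij}(y).$$
Put $u_1=\min\{1/20,c_0/(4L)\}$. By Lemma 3(ii), restricting kernel arguments to $[-u_1,u_1]$ causes errors of at most $\Gamma\exp(-cT^{2/7})$. These errors, and boundary terms at $\pm u_1$, are absorbed in the bounds below.

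Since $\int P_{ij}'=0$ and $f_{ij}$ is Lipschitz, for $|a|\le c_0/4$ we have, up to such an error,
$$|A_{ij}'(a)|\le C\int|uP_{ij}'(u)|\,du\le\Gamma h .$$
Let $\bar A_{ij}$ be $A_{ij}$ with its argument truncated to $[-c_0/4,c_0/4]$, so that $\bar A_{ij}$ is $\Gamma h$-Lipschitz on $\mathbb R$. Truncation changes the mean at $v_iZ$ by at most $\Gamma e^{-cT}$. By (7) and Lemma 3(iii),
$$\mathbb E\bar A_{ij}(\varepsilon_i)=\tilde s_{ij}^2\int_{-u_1}^{u_1}W'(u)f_{ij}(q_{ij}+\tilde s_{ij}u)\,du+O(\Gamma hh_0T^{-\eta}).$$

Fix $x$ in cell $j$. Write $s(u)=\partial_\tau Q_i(\tau+u,x)$ and $E(u)=u^2+|u|T^{-1/5}+h_0T^{-\eta}$. Lemma 2 gives $\tilde s_{ij}=s(0)+O(T^{-1/5})$ and $q_{ij}+\tilde s_{ij}u=Q_i(\tau+u,x)+O(E(u))$. Hence
$$\tilde s_{ij}^2f_{ij}(q_{ij}+\tilde s_{ij}u)=\frac{\tilde s_{ij}^2}{s(u)}+O(E(u))=\frac{\tilde s_{ij}^2}{s(0)}+s(0)-s(u)+O(E(u)).$$
Using $\int W'=0$ and integrating by parts, we obtain
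$$\mathbb E\bar A_{ij}(\varepsilon_i)=\int_{-u_1}^{u_1}W(u)\,\partial_\tau^2Q_i(\tau+u,x)\,du+O\{\Gamma h(b^2+bT^{-1/5}+h_0T^{-\eta})\}.\tag{8}$$
Since $h\ge r$, we have $h_0\le b$. The remainder in (8) is therefore at most $\Gamma h^2T^{-\eta}$.

*Step 3. The signal.* Let $\theta$ be the common mean of $Y$ and $Y'$ given fold 2. Average the integral in (8) over each group and take the difference. By (1), the result is
$$\int_{-u_1}^{u_1}W(u)\,\partial_\tau^2D(\tau+u,x)\,du$$
plus a constant in $x$, which $\Pi$ removes. Four errors separate $\Pi\theta$ from $D(\tau+h,\cdot)$.

1. By (2) and Lemma 3(i), the last integral is within $8L\delta h^2=\kappa/16$ of $D(\tau+h,x)$.
2. By (C3), $\|(I-\Pi)D(\tau+h,\cdot)\|\le2LH^{-d}\le\kappa/16$.
3. The remainder in (8), and the replacement of $A_{ij}(\hat q_{ij}-q_{ij})$ by $\bar A_{ij}(\varepsilon_i)$ on the event (6), cost at most $\Gamma h^2T^{-\eta}$. For large $C_0$, the condition $\Gamma_0(h)\le T^\eta$ makes this at most $\kappa/16$.
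4. The group averages of $\bar A_{ij}(\varepsilon_i)-\mathbb E\bar A_{ij}(\varepsilon_i)$ have expected squared norm at most $\Gamma h^2/(nT)$, by independence over $i$. Their difference has norm at most $\kappa/16$ except with probability $\Gamma/(nTh^2)$.

Outside the exceptional events, therefore,
$$\|\Pi\theta-D(\tau+h,\cdot)\|\le\kappa/4 .$$
If $\tau+h\le\tau^*$, this gives $\|\Pi\theta\|\le\kappa/4$. If $\tau^*\le\tau+h/2$, then (C5) gives $\|\Pi\theta\|\ge3\kappa/4$.

*Step 4. The noise.* Condition also on fold 2. By (6) and Lemma 3(ii), each score has second moment at most $\Gamma h$. The $Y_j$ are thus independent with variances at most $\Gamma h/(nM)$, and the covariance operator of $Y$ on $L^2[0,1]$ has norm at most $\lambda=\Gamma h/(nT)$.

Since $Y'$ is an independent copy of $Y$ and $\Pi$ has rank at most $CH$,
$$\mathbb E\hat S=\|\Pi\theta\|^2,\qquad\operatorname{Var}\hat S\le2\lambda\|\Pi\theta\|^2+CH\lambda^2 .$$
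By Chebyshev's inequality, the conditional error probability is at most
$$\min\Big\{1,\ \frac{C\lambda}{\kappa^2}+\frac{CH\lambda^2}{\kappa^4}\Big\}\le\frac{C\sqrt H\,\lambda}{\kappa^2}\le\frac{\Gamma}{nTh^{3+1/d}} .$$
Adding the exceptional probabilities proves the first assertion, because $(b/h)^{2/3}\le C\{1+(Th^2)^{-1/3}\}$.

*Step 5. Known individual effects.* Let $\hat q_{ij}$ be $\mu_i(\tau)$ plus the average of $q^+_{i'j}-\mu_{i'}(\tau)$ over the group of $i$. Take $P_{ij}=W'$ and $b=32L^3h$. Then (6) holds with $\varepsilon_i=0$, no normal approximation is needed, and $\Gamma$ is a constant. For $h_0T^{-\eta/2}\le h\le T^{-1/7}$, the remainder in (8) is $O(h^2T^{-\eta/2})=o(\kappa)$. Steps 3 and 4 then give the second assertion. ∎
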